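\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[theorem]{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CA}{\mathcal{C}^d_{\mathcal{A}}}
\newcommand{\Cel}{\mathcal{C}^d_{\mathrm{el}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Markov kernels of Liouville and elliptical copulas]{On convergence and non-convergence of Markov kernels and conditional copulas of Liouville and elliptical copulas}
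\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $d$-dimensional Archimedean copulas, uniform convergence is known to force weak convergence of almost all Markov kernels, whatever the number $\ell$ of conditioning coordinates. We determine how far this extends to Liouville and elliptical copulas. Consider the Liouville copulas with arbitrary radial parts and Dirichlet parameters in an arbitrary set $\A$, and let $a$ and $b$ be the total weights of the conditioning and the remaining coordinates. Uniform convergence within this class implies weak convergence of almost all kernels if, and only if, $b\geq1$ on $\A$ and $a/b$ is bounded on $\A$. For $\ell\leq d-2$ the same condition characterizes convergence of almost all conditional copulas. If it fails, some sequence in the class tends uniformly to independence although its kernels tend to the independence kernel at no point. We also characterize the sets $\A$ for which the kernels converge in distribution, and show that with integer parameters the dependence measure $\zeta_1$ can tend to $1$ while the copulas tend to independence. Within the class of elliptical copulas with non-singular correlation matrix, uniform convergence always implies convergence of the kernels in distribution, and hence of $\zeta_1$. It implies their almost everywhere convergence if, and only if, $\ell\leq d-2$.
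\end{abstract}

\maketitle

\section{Introduction}

Uniform convergence of copulas in general says nothing about their conditional distributions (Markov kernels). Archimedean copulas are an exception. Kasper, Fuchs and Trutschnig \cite{KFT} proved that within the bivariate Archimedean class uniform convergence implies weak convergence of almost all kernels, and Kasper, Dietrich and Trutschnig \cite{KDT} obtained the same in dimension $d$ for $d-1$ conditioning coordinates. Kasper \cite{Kasper} treated an arbitrary number $\ell$ of conditioning coordinates and deduced, for strict generators, that the conditional copulas and a conditional version of the dependence measure $\zeta_1$ of \cite{GJT} converge as well. A consistent Archimedean estimator of the copula therefore also estimates these conditional objects.

Archimedean copulas are the survival copulas of scale mixtures of the uniform distribution on the simplex (\cite{MN09}). Replacing this distribution by a Dirichlet distribution with parameter $\bal$ gives the Liouville copulas (\cite{MN10,BN}), and using an ellipsoid in place of the simplex gives the elliptical copulas. Both families are closed under conditioning, so they are the natural candidates for an extension of \cite{Kasper}. The closest result we know of is due to Ansari and Fuchs \cite{AF}. Using the equicontinuity criterion of Sweeting \cite{Sweeting}, they prove continuity of the Azadkia--Chatterjee coefficient (\cite{AC}) and related measures in elliptical and $\ell_1$-norm symmetric models under regularity conditions.

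In this paper we find the exact range of validity in both families, for arbitrary positive radial parts and for limits belonging to the class under consideration. For Liouville copulas the parameter may vary in any set $\A\subseteq(0,\infty)^d$, and the answer depends only on
\[
a=\alpha_1+\dots+\alpha_\ell\qquad\text{and}\qquad b=\alpha_{\ell+1}+\dots+\alpha_d .
\]
Uniform convergence implies weak convergence of almost all kernels precisely when $b\geq1$ on $\A$ and $a/b$ is bounded on $\A$. It implies convergence of the kernels in distribution precisely when $a/b$ is bounded and tends to $0$ whenever $b$ does. For $\ell=d-1$ the Archimedean parameter $(1,\dots,1)$ thus lies on the boundary: after an arbitrarily small decrease of its last entry, convergence can fail at every point. Integer parameters offer no protection either. Liouville copulas with parameters $(k,1)$, $k\in\mathbb{N}$, can approach independence while $\zeta_1$ approaches $1$.

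For elliptical copulas with non-singular correlation matrix, almost everywhere convergence is guaranteed exactly for $\ell\leq d-2$. In particular, the bivariate theorem of \cite{KFT} has no elliptical analogue. Convergence in distribution holds for every $\ell$, so $\zeta_1$ and the Azadkia--Chatterjee coefficient are continuous on this whole class, with no regularity condition.

The proofs in \cite{KFT,KDT,Kasper} rest on convexity of the derivatives of the generator. We instead write the kernel as a ratio of two convolution-type integrals, on a logarithmic scale chosen so that compactness survives when parameters tend to $0$ or $\infty$. The kernels then turn out to be approximately monotone near almost every point. This permits a local form of the argument by which stochastic monotonicity upgrades uniform convergence (\cite{SS}). The counterexamples use two classical devices, a sliding hump and a random choice of atoms.

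Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:kernel} describes the kernels of Liouville copulas and proves a compactness lemma. The two characterizations are stated in Section~\ref{sec:conv}, which contains their sufficiency parts, and Section~\ref{sec:non} constructs the examples proving necessity. Elliptical copulas are the subject of Section~\ref{sec:ell}. Section~\ref{sec:cond} turns to conditional copulas and to a lower bound for estimating $\zeta_1$. Two auxiliary lemmata are deferred to the appendices.

\section{Notation and preliminaries}\label{sec:prelim}

Throughout, $d\geq2$, $\ell\in\{1,\dots,d-1\}$, $m=d-\ell$ and $\I=[0,1]$. For a $d$-dimensional copula $C$ we write $\mu_C$ for its measure and $C^{1:\ell}$ for the marginal of the first $\ell$ coordinates. The uniform metric is $d_\infty$, the independence copula is $\Pi$, and $\lambda_m$ is Lebesgue measure on $\I^m$. We let $(\bU,\bV)\sim C$ with $\bU=(U_1,\dots,U_\ell)$ and $\bV=(V_{\ell+1},\dots,V_d)$. The $\ell$-\emph{Markov kernel} $K_C(\bu,\cdot)$ is the conditional distribution of $\bV$ given $\bU=\bu$, and $K_C(\bu,\phi)$ denotes the integral of $\phi$ with respect to it. Our test functions $\phi$ will be the monomials on $\I^m$. They are non-decreasing, take values in $\I$ and determine weak convergence. Objects belonging to a copula $C_n$ carry the index $n$.

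As in \cite{Kasper}, $(C_n)$ converges $\ell$-\emph{weakly conditional} to $C$ if $K_n(\bu,\cdot)\to K_C(\bu,\cdot)$ weakly for $\mu_{C^{1:\ell}}$-almost every $\bu$. We say that the $\ell$-kernels \emph{converge in distribution} if
\[
\big(\bU_n,K_n(\bU_n,\cdot)\big)\longrightarrow\big(\bU,K_C(\bU,\cdot)\big)
\]
in distribution, the probability measures on $\I^m$ carrying the weak topology. This is the two-period form of the adapted weak topology (see \cite{BBBE,AW}). For $\ell=1$ all $\bU_n$ have the same law, so it amounts to weak convergence of the kernels in $\lambda_1$-measure, that is, to convergence in the metric $D_1$ used in \cite{Kasper}.

For $\ell=d-1$ the dependence measure of \cite{GJT} is
\[
\zeta_1(C)=3\,\E\int_\I\big|K_C(\bU,[0,v])-v\big|\dd v\in\I .
\]
Squaring the integrand and replacing $3$ by $6$ gives the Azadkia--Chatterjee coefficient. Both are expectations of bounded continuous functionals of $K_C(\bU,\cdot)$, so both converge whenever the $(d-1)$-kernels converge in distribution. Moreover, for measurable $G$,
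\begin{equation}\label{eq:zeta}
\Pro(V_d\neq G(\bU))\leq\varepsilon\quad\text{implies}\quad\zeta_1(C)\geq1-6\varepsilon .
\end{equation}
Indeed, comparison with $\mathbf{1}\{G(\bU)\leq v\}$ gives $\E|K_C(\bU,[0,v])-\mathbf{1}\{V_d\leq v\}|\leq2\varepsilon$, while $\E|\mathbf{1}\{V_d\leq v\}-v|=2v(1-v)$.

Let $\bD$ be Dirichlet distributed with parameter $\bal\in(0,\infty)^d$, and let $R>0$ be independent of $\bD$, with law $\gamma$ and upper endpoint $r^*\leq\infty$. The survival copula of $\bX=R\bD$ is called a \emph{Liouville copula}. It does not change when $R$ is rescaled. The survival function $\bar F_k$ of $X_k$ is a decreasing homeomorphism from $(0,r^*)$ onto $(0,1)$, whose inverse we denote by $x_k$, and we take $(\bU,\bV)=(\bar F_k(X_k))_{k\leq d}$. For a non-empty set $\A\subseteq(0,\infty)^d$ let $\CA$ be the class of all Liouville copulas with $\bal\in\A$ and arbitrary $\gamma$. The choice $\A=\{(1,\dots,1)\}$ gives all Archimedean copulas (\cite{MN09}). With $a$ and $b$ as in the introduction, we consider the conditions
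\begin{itemize}
\item[(D)] $\sup_\A a/b<\infty$, and $a/b\to0$ along every sequence in $\A$ with $b\to0$;
\item[(W)] $\sup_\A a/b<\infty$, and $b\geq1$ on $\A$.
\end{itemize}
Clearly (W) implies (D).

We write $\Gamma_c$ for the gamma law with shape $c$ and scale $1$, and $g_c$ for its density, extended by $0$ to $(-\infty,0]$. If $\gamma=\Gamma_{a+b}$ then the $X_k$ are independent with laws $\Gamma_{\alpha_k}$, so $\Pi\in\CA$ for every $\A$. If the joint survival function of $\bX$ is uniformly within $\varepsilon$ of that of these independent variables, then the same holds for the marginals, whence
\begin{equation}\label{eq:close}
d_\infty(C,\Pi)\leq(d+1)\varepsilon .
\end{equation}
Finally, we use the fact that a log-concave density on $\R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ (\cite[Lemma 5.5]{LV}).

\section{Markov kernels of multivariate Liouville copulas}\label{sec:kernel}

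Recall that $\bD=(B\bD',(1-B)\bD'')$, where $B\sim\mathrm{Beta}(a,b)$, the vectors $\bD'$ and $\bD''=(D''_j)_{j>\ell}$ are Dirichlet with parameters $(\alpha_1,\dots,\alpha_\ell)$ and $(\alpha_{\ell+1},\dots,\alpha_d)$, and the three are independent (see \cite{FKN}). Put
\[
s(\bu)=\sum_{k\leq\ell}x_k(u_k),\qquad S=s(\bU)=RB .
\]
By Bayes' formula the law of $R$ given $\bU=\bu$ is $\pi_{s(\bu)}$, where
\begin{equation}\label{eq:post}
\pi_s(\mathrm{d}r)\ \propto\ r^{-a}(1-s/r)^{b-1}\mathbf{1}\{r>s\}\,\gamma(\mathrm{d}r).
\end{equation}
This gives the familiar description of the conditional distributions:
\begin{equation}\label{eq:kernel}
K_C(\bu,\cdot)\text{ is the law of }\big(\bar F_j(WD_j'')\big)_{j>\ell},\qquad W+s(\bu)\sim\pi_{s(\bu)},
\end{equation}
with $W$ independent of $\bD''$. We always use this version at the points $\bu\in(0,1)^\ell$ where the right-hand side of \eqref{eq:post} has positive finite mass. Up to a Lebesgue null set, these are the points where the absolutely continuous marginal $C^{1:\ell}$ has positive density. For this reason our almost everywhere statements hold for all other versions too.

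For $i\leq\ell<j$ we have
\begin{equation}\label{eq:corner}
\Pro(U_i<\delta,\ V_j>1-\delta)>0\qquad\text{for every }\delta\in(0,1),
\end{equation}
because $R>x_i(\delta)$ with positive probability and the $i$-th unit vector lies in the support of $\bD$.

To cope with degenerating parameters, set $\kappa(c)=\min\{c,\sqrt c\}$. Both $\kappa(c)$ and $c/\kappa(c)$ are non-decreasing. Define
\[
T=\kappa(a)\log\frac{R}{a+b},\qquad L=\kappa(a)\log\frac{(a+b)B}{a},\qquad h(\bu)=\kappa(a)\log\frac{s(\bu)}{a}.
\]
Then $h$ is decreasing in each coordinate, and $h(\bU)=T+L$ with independent summands. Let $\nu$ be the law of $T$ and $p$ the density \eqref{eq:p} of $L$. For a monomial $\phi$, and with $r=(a+b)e^{t/\kappa(a)}$ and $s=ae^{y/\kappa(a)}$, put
\[
Q(t,y)=\E\,\phi\Big(\big(\bar F_j((r-s)_+D_j'')\big)_{j>\ell}\Big)\in\I .
\]
The function $Q$ is \emph{non-decreasing in} $y$, and \eqref{eq:kernel} becomes
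\begin{equation}\label{eq:ratio}
K_C(\bu,\phi)=\frac{N(h(\bu))}{f(h(\bu))},
\end{equation}
where
\[
N(y)=\int p(y-t)Q(t,y)\,\nu(\mathrm{d}t),\qquad f(y)=\int p(y-t)\,\nu(\mathrm{d}t).
\]

We call a sequence of pairs $(a_n,b_n)$ \emph{admissible} if it converges to some $(a_\infty,b_\infty)\in[0,\infty]^2$ and $a_n/b_n$ has a finite limit, which is $0$ in case $b_\infty=0$. By Lemma~\ref{lem:beta}, the variables $L_n$ then converge in distribution to some $L_\infty$ whose density $p_\infty$ is positive on an interval $(-\infty,\tau)$, $\tau\leq\infty$, and zero to the right of it.

\begin{Lemma}\label{lem:compact}
Suppose that $\A$ fulfills \emph{(D)} and that $C_n\in\CA$ converge uniformly to $C\in\CA$. Rescale $R_n$ so that $0$ is a median of $T_n$. Then every subsequence has a further subsequence along which $(a_n,b_n)$ is admissible and the following hold:
\begin{enumerate}
\item $T_n$ converges in distribution to a real variable $T_\infty$, and $T_\infty=0$ if $a_\infty=0$.
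\item $h_n$ converges locally uniformly on $(0,1)^\ell$ to a continuous, non-increasing function $h_\infty$, and $h_\infty(\bU)$ is distributed as the independent sum $T_\infty+L_\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We pass to subsequences freely. Write $\kappa_n=\kappa(a_n)$, $\kappa_{n,k}=\kappa(\alpha_{n,k})$ and $\theta_{n,k}=\kappa_{n,k}/\kappa_n$. The variable
\[
L_{n,k}=\kappa_{n,k}\log\frac{(a_n+b_n)D_{n,k}}{\alpha_{n,k}}
\]
is the variable $L$ belonging to the pair $(\alpha_{n,k},\,a_n+b_n-\alpha_{n,k})$. For $k\leq\ell$ this pair has ratio at most $a_n/b_n$ and second entry at least $b_n$. By (D) we may thus assume that $(a_n,b_n)$ and these $\ell$ pairs are admissible, and that $\theta_{n,k}\to\theta_k\in\I$ for $k\leq\ell$. We may further assume that $T_n\to T_\infty$ in distribution on $[-\infty,\infty]$, and that fixed indices $i\leq\ell<j$ carry the largest parameters of the two groups. Then $\alpha_{n,i}\geq a_n/d$ and $\alpha_{n,j}\geq b_n/d$, so $\theta_{n,i}\geq1/d$ and $\theta_{n,j}$ is bounded away from $0$.

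(1) For $k\in\{i,j\}$ consider the increasing transform
\[
Y_{n,k}=\kappa_n\log(X_{n,k}/\alpha_{n,k})=T_n+L_{n,k}/\theta_{n,k}
\]
of $X_{n,k}$. The last summand is tight by Lemma~\ref{lem:beta}. Uniform convergence and \eqref{eq:corner} show that, for any real $t_n,t_n'$,
\begin{equation}\label{eq:star}
\begin{gathered}
\liminf_n\Pro(Y_{n,i}>t_n)>0\ \text{ and }\ \liminf_n\Pro(Y_{n,j}<t_n')>0\\
\text{imply}\quad\liminf_n\Pro(Y_{n,i}-Y_{n,j}>t_n-t_n')>0 .
\end{gathered}
\end{equation}
If $\Pro(T_\infty=\infty)>0$, the hypotheses of \eqref{eq:star} hold with $t_n=2t_n'$ and $t_n'\to\infty$ slowly enough, the second one because $0$ is a median. This contradicts tightness of $Y_{n,i}-Y_{n,j}$. Mass at $-\infty$ is excluded in the same way, with $t_n'=2t_n\to-\infty$.

Let $a_\infty=0$. Then $a_n/b_n\to0$, so $\theta_{n,j}\to\infty$ and $L_{n,j}/\theta_{n,j}\to0$ in probability. By Lemma~\ref{lem:beta} the limit law of $L_{n,i}/\theta_{n,i}$ has support $(-\infty,0]$. If $T_\infty$ were not constant, the hypotheses of \eqref{eq:star} would hold for suitable constants $t>t'$, whereas $\Pro(Y_{n,i}-Y_{n,j}>t-t')\to0$. Hence $T_\infty=0$.

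(2) For $k\leq\ell$, the number $z_{n,k}(u)=\kappa_{n,k}\log(x_{n,k}(u)/\alpha_{n,k})$ is the $(1-u)$-quantile of $\theta_{n,k}T_n+L_{n,k}$. These sums converge in distribution. The support of their limit is an interval, since that of the limit of $L_{n,k}$ is $\R$ or a left half-line. Consequently $z_{n,k}$ converges locally uniformly on $(0,1)$ to a continuous function. Now
\[
h_n(\bu)=\Phi_n\big(z_{n,1}(u_1),\dots,z_{n,\ell}(u_\ell)\big),\qquad
\Phi_n(\bz)=\kappa_n\log\sum_{k\leq\ell}\frac{\alpha_{n,k}}{a_n}e^{z_k/\kappa_{n,k}} .
\]
Differentiate, and bound the sum in the denominator from below by its $k$-th or its $i$-th term. As $\alpha_{n,k}/\kappa_{n,k}\leq a_n/\kappa_n$, we obtain
\[
0\leq\partial_k\Phi_n(\bz)\leq\min\Big\{\frac1{\theta_{n,k}},\ d\exp\Big(\frac{z_k}{\kappa_{n,k}}-\frac{z_i}{\kappa_{n,i}}\Big)\Big\}.
\]
Fix $\eta\in(0,1/(4\ell))$. We claim that this minimum is bounded on the boxes $\prod_kz_{n,k}([\eta,1-\eta])$, uniformly in $n$. This is clear if $\theta_k>0$. If $\lim_n\alpha_{n,k}>0$, the exponent is bounded, as $\kappa_{n,i}\geq\kappa_{n,k}$. In the remaining case, $\theta_k=0$ and $\alpha_{n,k}\to0$, Lemma~\ref{lem:beta} gives $z_{n,k}(u)\to\log(1-u)<0$. Since $\kappa_{n,k}/\kappa_{n,i}\to0$, the exponent is then eventually negative.

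Thus $(h_n)$ is equicontinuous on $[\eta,1-\eta]^\ell$. It is bounded there too, because this cube contains $\bU_n$ with probability at least $1/2$ and $h_n(\bU_n)=T_n+L_n$ is tight. The Arzel\`a--Ascoli theorem yields $h_\infty$, and $h_n(\bU_n)\to h_\infty(\bU)$ in distribution.
\end{proof}

\section{Convergence in $\CA$}\label{sec:conv}

This section states the two characterizations and proves that the conditions are sufficient. Their necessity is the content of Theorems~\ref{th:every} and \ref{th:random}.

\begin{theorem}\label{th:D}
For non-empty $\A\subseteq(0,\infty)^d$ the following assertions are equivalent:
\begin{enumerate}
\item Whenever $C_n\in\CA$ converge uniformly to $C\in\CA$, the $\ell$-kernels converge in distribution.
\item $\A$ fulfills \emph{(D)}.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of sufficiency]
It is enough to work along a subsequence as in Lemma~\ref{lem:compact}. By Lemma~\ref{lem:crit} we only have to show that, for each monomial, the functions $N_n$ in \eqref{eq:ratio} form a relatively compact subset of $L^1(\R)$.

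Given $\varepsilon>0$, Lemma~\ref{lem:beta} provides a compactly supported Lipschitz function $\tilde p$ with $\|p_n-\tilde p\|_1\leq\varepsilon$ for large $n$. Replacing $p_n$ by $\tilde p$ changes $N_n$ by at most $\varepsilon$ in $L^1$. Since $Q_n(t,\cdot)$ is monotone with values in $\I$, the modified functions are uniformly bounded and of uniformly bounded variation. Their $L^1$-tails are uniformly small because $(\nu_n)$ is tight. By Helly's selection theorem they are relatively compact in $L^1$, so $\{N_n\}$ is totally bounded.
\end{proof}

For a Liouville copula $C$, given by $(\bal,\gamma)$ with $b\geq1$, define
\[
\Lambda=\big\{\bu\in(0,1)^\ell:\ s(\bu)<r^*,\text{ and }\gamma(\{s(\bu)\})=0\text{ in case }b=1\big\}.
\]
As $S<r^*$ almost surely and $S$ has no atoms, $\mu_{C^{1:\ell}}(\Lambda)=1$.

\begin{theorem}\label{th:W}
For non-empty $\A\subseteq(0,\infty)^d$ the following assertions are equivalent:
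\begin{enumerate}
\item Whenever $C_n\in\CA$ converge uniformly to $C\in\CA$, they converge $\ell$-weakly conditional to $C$.
\item $\A$ fulfills \emph{(W)}.
\end{enumerate}
In this case $K_n(\bu,\cdot)\to K_C(\bu,\cdot)$ weakly for every $\bu\in\Lambda$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Fix $\bu_0\in\Lambda$. The weight in \eqref{eq:post} is at most $s^{-a}$, so dominated convergence shows that $\bu\mapsto K_C(\bu,\cdot)$ is weakly continuous at $\bu_0$. Also, every non-degenerate box close to $\bu_0$ has positive $\mu_{C^{1:\ell}}$-measure. Since $\bu_0$ is fixed, it is enough to prove convergence along a subsequence as in Lemma~\ref{lem:compact}. Put $y_0=h_\infty(\bu_0)$.

\emph{Step 1: the denominators.} The variable $h_\infty(\bU)$ has no atoms, so $h_\infty$ is not constant on any non-degenerate box near $\bu_0$. By monotonicity,
\begin{equation}\label{eq:strict}
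h_\infty(\bu_0+\eta\mathbf{1})<y_0<h_\infty(\bu_0-\eta\mathbf{1})\qquad\text{for small }\eta>0 .
\end{equation}
Hence $\Pro(T_\infty+L_\infty>y_0)>0$, and therefore
\begin{equation}\label{eq:mass}
\Pro(T_\infty>y_0-\tau)>0 .
\end{equation}
Since $p_n\to p_\infty>0$ locally uniformly on $(-\infty,\tau)$, there is $c>0$ such that $f_n\geq c$ on a fixed neighbourhood of $y_0$ for all large $n$. In particular, \eqref{eq:ratio} applies to $K_n$ near $\bu_0$.

\emph{Step 2: the weights.} Let $\omega_n(y,y')=\int|p_n(y-t)-p_n(y'-t)|\,\nu_n(\mathrm{d}t)$. We claim that
\begin{equation}\label{eq:omega}
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{y,y'\in[y_0-\delta,y_0+\delta]}\omega_n(y,y')=0 .
\end{equation}
The $\nu_n$ are tight, and the $p_n$ are uniformly bounded by Lemma~\ref{lem:beta}. If $a_\infty>0$ and $b_\infty>1$, then $p_n$ converges locally uniformly on $\R$ to a continuous function, and \eqref{eq:omega} follows. In the other cases the convergence is locally uniform off $\tau$, so it suffices to show that
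\[
q:=\Pro(T_\infty=y_0-\tau)=0 .
\]
For $a_\infty=0$ this follows from \eqref{eq:mass}, as $T_\infty$ is constant.

There remains the case $b_\infty=1$, $0<a_\infty<\infty$. Suppose that $q>0$. Here $s_n$ converges locally uniformly to $s_\infty=a_\infty\exp(h_\infty/\kappa(a_\infty))$, and $\gamma_n$ converges weakly to a law on $(0,\infty)$. Since $\tau=\kappa(a_\infty)\log(1+1/a_\infty)$, this law has an atom of mass $q$ at $s_0=s_\infty(\bu_0)$. Let $j$ be as in the proof of Lemma~\ref{lem:compact}. Then $(X_{n,j})$ is tight in $(0,\infty)$, so for given $v<1$ there is $w>0$ with $\bar F_{n,j}(w)\geq v$ for all $n$.

Consider the box $E=[\bu_0+\eta\mathbf{1},\bu_0+2\eta\mathbf{1}]$. For small $\eta$, continuity and \eqref{eq:strict} give
\[
s_0-w/2<s_\infty<s_0\quad\text{and}\quad(s_\infty/s_0)^{a_\infty}>3/4\qquad\text{on }E .
\]
Let $O$ be an open interval around $s_0$, so short that its closure lies in $(\max_Es_\infty,\,s_0+w/2)$ and that $(s_\infty/r)^{a_\infty}>2/3$ on $E$ for $r\in O$. By \eqref{eq:post} and $b_n\to1$, for all large $n$ and all $\bu\in E$ the conditional probability of $R_n\in O$ given $\bU_n=\bu$ is at least
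\[
\gamma_n(O)\,\inf_{r\in O}\Big(\frac{s_n(\bu)}r\Big)^{a_n}\Big(1-\frac{s_n(\bu)}r\Big)^{b_n-1}\geq\frac q2 .
\]
On this event $X_{n,j}\leq R_n-s_n(\bu)<w$, so that $V_{n,j}\geq v$. It follows that
\[
\mu_{C_n}(E\times\{v_j\geq v\})\geq\tfrac q2\,\mu_{C_n}(E\times\I^m).
\]
By uniform convergence the same holds for $C$, so $K_C(\bu,\{v_j\geq v\})\geq q/2$ for some $\bu\in E$. Let $\eta\downarrow0$, using weak continuity at $\bu_0$ and closedness of $\{v_j\geq v\}$, and then let $v\uparrow1$. We get $K_C(\bu_0,\{v_j=1\})\geq q/2$. This contradicts \eqref{eq:kernel}, because $WD_j''>0$ almost surely. Thus \eqref{eq:omega} is proved.

\emph{Step 3: approximate monotonicity.} Fix a monomial $\phi$. For $y\leq y'$, monotonicity of $Q_n$ gives $N_n(y)\leq N_n(y')+\omega_n(y,y')$. Also $|f_n(y)-f_n(y')|\leq\omega_n(y,y')$. Near $y_0$ we therefore have
\[
\frac{N_n(y)}{f_n(y)}\leq\frac{N_n(y')}{f_n(y')}+\frac{2\omega_n(y,y')}{c}.
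\]
Let $\varepsilon>0$, $E^+=[\bu_0,\bu_0+\eta\mathbf{1}]$ and $E^-=[\bu_0-\eta\mathbf{1},\bu_0]$. By \eqref{eq:omega} and Lemma~\ref{lem:compact}(2), for small $\eta$ and large $n$,
\[
K_n(\bu^+,\phi)-\varepsilon\leq K_n(\bu_0,\phi)\leq K_n(\bu^-,\phi)+\varepsilon\qquad\text{for all }\bu^\pm\in E^\pm .
\]
Average over $E^\pm$ with respect to $\mu_{C_n^{1:\ell}}$. The averages $\E(\phi(\bV_n)\mid\bU_n\in E^\pm)$ tend to $\E(\phi(\bV)\mid\bU\in E^\pm)$ as $n\to\infty$, and the latter tend to $K_C(\bu_0,\phi)$ as $\eta\downarrow0$. As $\varepsilon$ was arbitrary, $K_n(\bu_0,\phi)\to K_C(\bu_0,\phi)$.
\end{proof}

\begin{exa}
Every compact $\A\subseteq(0,\infty)^d$ fulfills (D), and it fulfills (W) exactly if $b\geq1$ on $\A$. For $t_0>0$ the unbounded set $\{(t,\dots,t):t\geq t_0\}$ fulfills (D), and it fulfills (W) exactly for $\ell\leq d-1/t_0$. Both conditions fail, for every $\ell$, for the set $\{(t,\dots,t):t>0\}$ and for $\mathbb{N}^d$.
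\end{exa}

\section{Non-convergence in $\CA$}\label{sec:non}

Both constructions perturb the radial law $\Gamma_{a+b}$ of $\Pi$ in such a way that the conditioning coordinates reveal the radius. Call a Liouville copula, given by $(\bal,\gamma)$, $\varepsilon$-\emph{thin at} $\bu$ if $\pi_{s(\bu)}$ has an atom of mass at least $1-\varepsilon$. For a probability measure $\mu$ on $\I^m$ put
\[
\vartheta(\mu)=\min\big\{\mu([0,\tfrac12)^m),\ \mu((\tfrac12,1]^m)\big\}.
\]
This functional is lower semicontinuous, and $\vartheta(\lambda_m)=2^{-m}$. Given $\bU$ and $R$, the sum $\sum_{j>\ell}x_j(V_j)=R-S$ is constant, so one of the two orthants cannot be reached. Hence
\begin{equation}\label{eq:thin}
\vartheta(K_C(\bu,\cdot))\leq\varepsilon\qquad\text{if $C$ is $\varepsilon$-thin at }\bu .
\end{equation}
Put $J(s,r)=g_b(r-s)/g_{a+b}(r)$. The density of $rB$ at $s$ equals $g_a(s)J(s,r)$, so
\begin{equation}\label{eq:J}
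\pi_s(\mathrm{d}r)\propto J(s,r)\,\gamma(\mathrm{d}r),\qquad\text{and}\qquad\int J(s,r)\,\Gamma_{a+b}(\mathrm{d}r)=1 .
\end{equation}

\begin{theorem}\label{th:every}
Suppose that $\A$ violates \emph{(W)}. Then there are $C_n\in\CA$ converging uniformly to $\Pi$ such that, for every $\bu\in(0,1)^\ell$ and every $\varepsilon>0$, infinitely many $C_n$ are $\varepsilon$-thin at $\bu$. In particular, there is no $\bu\in(0,1)^\ell$ at which $K_n(\bu,\cdot)$ converges weakly to $\lambda_m$.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/8)$ and let $E_\varepsilon=[2\varepsilon,1-2\varepsilon]^\ell$. For $\bal\in\A$ and $r>0$ let $C_{[r]}$ be the Liouville copula with radial law
\[
(1-\varepsilon)\Gamma_{a+b}+\varepsilon\delta_r,
\]
where $\delta_r$ is the point mass at $r$, and let $s_{[r]}$ be its function $s$. By \eqref{eq:close}, $d_\infty(C_{[r]},\Pi)\leq(d+1)\varepsilon$. The marginal survival functions are strictly decreasing, depend continuously on $r$, and are within $\varepsilon$ of those of the laws $\Gamma_{\alpha_k}$. So $s_{[r]}(\bu)$ is jointly continuous in $(r,\bu)$, and for $\bu\in E_\varepsilon$ it lies in an interval $[s_-,s_+]\subseteq(0,\infty)$ which does not depend on $r$.

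We can choose $\bal\in\A$ and $w>0$ with
\begin{equation}\label{eq:peak}
g_b(w)>\varepsilon^{-2}\sup_{t\geq s_-}g_{a+b}(t).
\end{equation}
If some $\bal\in\A$ has $b<1$, take this $\bal$ and a small $w$. Otherwise $b\geq1$ on $\A$ and $a/b$ is unbounded. Stirling's formula then gives $g_b(b)\geq1/(3\sqrt b)$, and log-concavity gives $g_{a+b}\leq1/\sqrt{a+b}$. So we take $w=b$ and $a/b$ large.

Let $\bu_0\in E_\varepsilon$. By the intermediate value theorem there is $r$ with $r-s_{[r]}(\bu_0)=w$. By \eqref{eq:J}, the conditional odds of the atom $r$ at a point $\bu$ are
\[
\frac{\varepsilon}{1-\varepsilon}\,J(s_{[r]}(\bu),r).
\]
By \eqref{eq:peak} and continuity they exceed $1/\varepsilon$ on a neighbourhood of $\bu_0$, so $C_{[r]}$ is $\varepsilon$-thin there. Compactness of $E_\varepsilon$ yields a finite list of copulas such that at each point of $E_\varepsilon$ one of them is $\varepsilon$-thin. Concatenating these lists for $\varepsilon=1/9,1/10,\dots$ gives the sequence. The last assertion follows from \eqref{eq:thin}.
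\end{proof}

\begin{theorem}\label{th:random}
Suppose that $\A$ violates \emph{(D)}. Then there are $c>0$, $\varepsilon_n\to0$ and $C_n\in\CA$ converging uniformly to $\Pi$ such that
\[
\liminf_{n\to\infty}\Pro(C_n\text{ is $\varepsilon_n$-thin at }\bU_n)\geq c .
\]
In particular, the $\ell$-kernels do not converge in distribution to that of $\Pi$. If $a/b$ is unbounded on $\A$ one can take $c=1$, and if in addition $\ell=d-1$, then $\zeta_1(C_n)\to1$.
\end{theorem}

\begin{proof}
We first find $\bal_n\in\A$ and intervals $I_n$ of lengths $|I_n|\to0$ with $\liminf_n\Pro(L_n\in I_n)\geq c$. For all $a,b>0$,
\[
\operatorname{Var}L=\kappa(a)^2\sum_{k\geq0}\Big(\frac1{(a+k)^2}-\frac1{(a+b+k)^2}\Big)\leq2b\,\kappa(a)^2\Big(\frac1{a^3}+\frac1{2a^2}\Big)\leq\frac{3b}a .
\]
If $a/b$ is unbounded, Chebyshev's inequality thus gives the claim with $c=1$. Otherwise there is a sequence with $a_n,b_n\to0$ and $\E B_n=a_n/(a_n+b_n)\geq2c$ for some $c>0$. Then $\Pro(B_n>c)\geq c$, and on this event $L_n$ lies in an interval of length $\kappa(a_n)\log(1/c)\to0$.

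With $M_n=|I_n|^{-1/2}$ we have $\Pro(L_n\in I_n,\ p_n(L_n)<M_n)\leq|I_n|^{1/2}$, so
\begin{equation}\label{eq:info}
\liminf_n\Pro(p_n(L_n)\geq M_n)\geq c .
\end{equation}
We now suppress the index $n$. Stirling's formula and $\Gamma(a+1)\geq a^ae^{-a}$ give $sg_a(s)\leq a^ae^{-a}/\Gamma(a)\leq\kappa(a)$ for all $s>0$. A change of variables then shows that, for every $r>0$,
\begin{equation}\label{eq:Jp}
J(rB,r)=\frac{\kappa(a)\,p(L)}{rB\,g_a(rB)}\geq p(L).
\end{equation}

Let $k=\lceil M^{1/3}\rceil$, draw $r_1,\dots,r_k$ independently from $\Gamma_{a+b}$, and let $\gamma$ be their empirical measure. Realize $R=r_\iota$ with an independent uniform index $\iota$, and $S=RB$. By \eqref{eq:J}, the law $\pi_S$ gives $r_j$ a weight proportional to $J(S,r_j)$. Given $\iota$, the atoms $r_j$ with $j\neq\iota$ are independent of $S$. So by \eqref{eq:J} and Markov's inequality,
\[
\Pro\Big(\sum_{j\neq\iota}J(S,r_j)>k^2\Big)\leq\frac1k .
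\]
Put $\varepsilon=k^2/M$, which tends to $0$. By \eqref{eq:info} and \eqref{eq:Jp}, the atom $r_\iota$ has weight at least $1-\varepsilon$ with probability at least $c-o(1)$. In other words, the copula $C$ given by $(\bal,\gamma)$ satisfies
\begin{equation}\label{eq:avg}
\E\,\Pro(C\text{ is $\varepsilon$-thin at }\bU\mid\gamma)\geq c-o(1).
\end{equation}

The Kolmogorov distance $\Delta$ between $\gamma$ and $\Gamma_{a+b}$ has a law depending only on $k$, and tends to $0$ in probability. Since $\Pro(\bX>\mathbf{x})=\Pro(R>\max_jx_j/D_j)$, inequality \eqref{eq:close} gives $d_\infty(C,\Pi)\leq(d+1)\Delta$. We can therefore select realizations $\gamma_n$ with $\Delta_n\to0$ for which the conditional probability in \eqref{eq:avg} is at least $c-o(1)$.

The closed set $\{\vartheta\leq2^{-m-1}\}$ does not contain $\lambda_m$, so \eqref{eq:thin} excludes convergence in distribution. Finally, let $c=1$ and $\ell=d-1$. With probability tending to one, $R_n$ then equals the heaviest atom of its conditional law, which is a function of $\bU_n$. As $X_{n,d}=R_n-S_n$, inequality \eqref{eq:zeta} yields $\zeta_1(C_n)\to1$.
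\end{proof}

\section{Convergence in $\Cel$}\label{sec:ell}

Let $\Cel$ be the class of copulas of vectors $\bX=RA\bm\Theta$. Here $\bm\Theta$ is uniform on the unit sphere of $\R^d$, the radius $R>0$ is independent of $\bm\Theta$, and $A$ is the lower triangular Cholesky factor of a non-singular correlation matrix $\Sigma$. All $X_k$ have the same continuous distribution function $F$, which is strictly increasing on $(-r^*,r^*)$. Split $A$ into blocks $A_{11},A_{21},A_{22}$ according to $d=\ell+m$, and in this section put
\[
\bz(\bu)=A_{11}^{-1}\big(F^{-1}(u_k)\big)_{k\leq\ell},\qquad s(\bu)=|\bz(\bu)|^2 .
\]
The map $\bz$ is a homeomorphism from $(0,1)^\ell$ onto an open set, and it vanishes only at the centre $(\frac12,\dots,\frac12)$. The vector $(\Theta_k^2)_k$ is Dirichlet with all parameters $1/2$. Hence, given $\bU=\bu$, the variable $R^2$ has the law $\pi_{s(\bu)}$ of \eqref{eq:post}, with $a=\ell/2$, $b=m/2$ and $\gamma$ the law of $R^2$. Moreover
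\begin{equation}\label{eq:ell}
(X_j)_{j>\ell}=A_{21}\bz(\bu)+\sqrt{R^2-s(\bu)}\,A_{22}\bm\Theta'',
\end{equation}
with an independent $\bm\Theta''$ that is uniform on the unit sphere of $\R^m$ (see \cite{FKN}). We use the resulting version of the kernel. The threshold $b\geq1$ now reads $\ell\leq d-2$.

\begin{theorem}\label{th:ell}
Suppose that $C_n\in\Cel$ converge uniformly to $C\in\Cel$.
\begin{enumerate}
\item For every $\ell$ the $\ell$-kernels converge in distribution. In particular, $\zeta_1$ and the Azadkia--Chatterjee coefficient are continuous on $(\Cel,d_\infty)$.
\item For $\ell\leq d-2$ the sequence converges $\ell$-weakly conditional to $C$.
\end{enumerate}
On the other hand, every Gaussian copula in $\Cel$ is the uniform limit of a sequence in $\Cel$ whose $(d-1)$-kernels converge to the Gaussian kernel at no point of $(0,1)^{d-1}$, except possibly the centre.
\end{theorem}

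\begin{proof}
The probability that $X_i$ and $X_j$ are both negative is $\frac14+\frac1{2\pi}\arcsin\Sigma_{ij}$. Hence $\Sigma_n\to\Sigma$ and $A_n\to A$. Rescale $R_n$ to have median $1$, and pass to a subsequence along which $R_n\to R_\infty$ in distribution on $[0,\infty]$.

Suppose that $q=\Pro(R_\infty=\infty)>0$, and note that $q\leq1/2$. If $t_n\to\infty$ slowly enough, then $\Pro(\sqrt{t_n}\leq R_n\leq t_n^2)\to0$ and $\Pro(R_n>t_n)\to q$. Every coordinate of $A_n\bm\Theta$ has the law of $\Theta_1$. So each of the events $\{|X_{n,k}|>t_n\}$ differs from $\{R_n>t_n\}$ by an event of vanishing probability. In the limit, $\{|2U_1-1|>1-q\}$ and $\{|2V_d-1|>1-q\}$ coincide almost surely. For a vector $\bX$ representing $C$, this means that $\{|X_1|>t\}=\{|X_d|>t\}$ almost surely, for some $t\in(0,r^*)$. But given $R=r>t$, each of these events says that $\bm\Theta$ lies in a pair of antipodal caps. The two pairs have different centres because $A$ is non-singular, which is a contradiction. Mass at $0$ is excluded by the same argument with $t_n\to0$.

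Thus $0<R_\infty<\infty$, and $R_\infty A\bm\Theta$ has copula $C$. We give the objects of this representation the index $\infty$. Then $F_n\to F_\infty$ uniformly and $\bz_n\to\bz_\infty$ locally uniformly.

(1) We apply Lemma~\ref{lem:crit} with $h_n=\bz_n$. Let $e_r$ be the density of $r(\Theta_1,\dots,\Theta_\ell)$. The functions in that lemma are $N_n(\bz)=\E[e_{R_n}(\bz)Q_n(R_n,\bz)]$, where
\[
Q_n(r,\bz)=\E\,\phi\Big(F_n\big(A_{n,21}\bz+\sqrt{(r^2-|\bz|^2)_+}\,A_{n,22}\bm\Theta''\big)\Big)
\]
and $F_n$ is applied coordinatewise. The $Q_n$ converge locally uniformly to the continuous function $Q_\infty$, and $r\mapsto e_r$ is continuous from $(0,\infty)$ into $L^1(\R^\ell)$. So the uniformly bounded $L^1$-valued maps $r\mapsto e_rQ_n(r,\cdot)$ converge locally uniformly to a continuous map. Together with $R_n\to R_\infty$ this shows that $N_n$ converges in $L^1$.

(2) Fix one representation of $C$, independently of the subsequence. Fix $\bu_0$ such that $0<s(\bu_0)<(r^*)^2$ and $s(\bu_0)$ is not an atom of $R^2$. These points have full $\mu_{C^{1:\ell}}$-measure. The kernel $K_C$ is weakly continuous at $\bu_0$, and $K_C(\bu_0,\cdot)$ has no atoms since $m\geq2$. Near $\bu_0$ the density of $C^{1:\ell}$ is positive. Hence, near $\bu_0$, we have $K_\infty=K_C$ Lebesgue almost everywhere and $s_\infty\leq(r_\infty^*)^2$. As $\bz_\infty$ is an open map and $\bu_0$ is not the centre, $s_0=s_\infty(\bu_0)$ lies in $(0,(r^*_\infty)^2)$.

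Suppose that $m=2$ and that $R_\infty^2$ has an atom of mass $q>0$ at $s_0$. Choose points $\bu\to\bu_0$ with $s_\infty(\bu)<s_0$ and $K_\infty(\bu,\cdot)=K_C(\bu,\cdot)$. By \eqref{eq:post} the atom has conditional probability at least $q(s_\infty(\bu)/s_0)^a$. By \eqref{eq:ell} this mass sits on a curve shrinking to a point. So $K_C(\bu_0,\cdot)$ has an atom, which is impossible.

Therefore $m\geq3$, or $s_0$ is not an atom of $R_\infty^2$. In both cases the weight in \eqref{eq:post} is bounded for $s$ near $s_0$, and jointly continuous at $(s_0,r)$ for $\gamma_\infty$-almost every $r$. It follows that $K_n(\bu_0,\cdot)\to K_\infty(\bu_0,\cdot)$ weakly and that $K_\infty$ is weakly continuous at $\bu_0$. The latter gives $K_\infty(\bu_0,\cdot)=K_C(\bu_0,\cdot)$. This limit does not depend on the subsequence, so (2) follows.

For the last assertion, let $\ell=d-1$ and fix $A$. The choice $R^2\sim\Gamma_{d/2}$ makes $\bX$ Gaussian. We follow the proof of Theorem~\ref{th:every} with $R^2\sim(1-\varepsilon)\Gamma_{d/2}+\varepsilon\delta_r$, which moves the copula by at most $(d+1)\varepsilon$, and with the compact set
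\[
\big\{\bu\in E_\varepsilon:\ \max_k|u_k-\tfrac12|\geq2\varepsilon\big\}
\]
in place of $E_\varepsilon$. On this set $s_{[r]}$ is bounded away from $0$ and $\infty$ uniformly in $r$. Since $b=1/2$, inequality \eqref{eq:peak} holds for small $w$. We obtain a sequence such that, at every $\bu$ other than the centre, the conditional probability of the atom tends to $1$ along a subsequence. By \eqref{eq:ell} the atom contributes a measure on two points, whereas the Gaussian kernel has no atoms.
\end{proof}

\section{Conditional copulas and estimating dependence}\label{sec:cond}

Let $m\geq2$. The kernels given by \eqref{eq:kernel} and \eqref{eq:ell} then have continuous marginals, and hence a unique copula $C^\bu$, the \emph{conditional copula}. In the first case it is the Liouville copula with parameter $(\alpha_{\ell+1},\dots,\alpha_d)$ and radial part $W$. In the second case it belongs to $\mathcal{C}^m_{\mathrm{el}}$. The conditional dependence measure of \cite{Kasper} is $\zeta_1^\bu(C)=\zeta_1(C^\bu)$.

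\begin{theorem}\label{th:cond}
Let $\ell\leq d-2$.
\begin{enumerate}
\item Suppose that $\A$ fulfills \emph{(W)} and that $C_n\in\CA$ converge uniformly to $C\in\CA$. Then $C_n^\bu\to C^\bu$ uniformly for every $\bu\in\Lambda$. If moreover $\{(\alpha_{\ell+1},\dots,\alpha_d):\bal\in\A\}$ fulfills \emph{(D)} for $m-1$ conditioning coordinates, as it does for compact $\A$, then $\zeta_1^\bu(C_n)\to\zeta_1^\bu(C)$ for every $\bu\in\Lambda$.
\item For uniform convergence within $\Cel$, both conclusions hold for $\mu_{C^{1:\ell}}$-almost every $\bu$.
\item Suppose that $\A$ violates \emph{(W)}. Then there are $C_n\in\CA$ converging uniformly to $\Pi$ such that, for every $\bu\in(0,1)^\ell$, the copulas $C_n^\bu$ do not converge to $\Pi^\bu$ and
\[
\limsup_{n\to\infty}\zeta_1^\bu(C_n)=1,\qquad\text{although}\qquad\zeta_1^\bu(\Pi)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Weak convergence of distributions with continuous marginals implies uniform convergence of their copulas. So the conditional copulas in (1) and (2) converge by Theorems~\ref{th:W} and \ref{th:ell}(2). Applying Theorem~\ref{th:D} or Theorem~\ref{th:ell}(1) to them, in dimension $m$, gives convergence of $\zeta_1^\bu$.

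For (3) take the sequence of Theorem~\ref{th:every}. If $C_n$ is $\varepsilon$-thin at $\bu$, then the sum of the coordinates of $W\bD''$ takes a fixed value with probability at least $1-\varepsilon$. As in \eqref{eq:thin} we get $\vartheta(\mu_{C_n^\bu})\leq\varepsilon$, and \eqref{eq:zeta} gives $\zeta_1(C_n^\bu)\geq1-6\varepsilon$.
\end{proof}

For a strict Archimedean limit and $\ell\leq d-2$ we have $\Lambda=(0,1)^\ell$, so part (1) contains the convergence results for conditional copulas in \cite{Kasper}. The estimation principle of that paper extends accordingly. Under the hypotheses of (1) or (2), an estimator of $C$ which takes values in the class and is strongly consistent in $d_\infty$ yields strongly consistent estimators of $C^\bu$ and $\zeta_1^\bu(C)$ for almost every $\bu$.

We close with a lower bound in the opposite direction. B\"ucher and Dette \cite{BD} showed that, in the unrestricted model, the discontinuity of Chatterjee's coefficient rules out uniformly valid inference. For $\zeta_1$ such an obstruction is already present among Liouville copulas with integer parameters.

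\begin{Cor}
Let $\ell=d-1$, and suppose that $a/b$ is unbounded on $\A$, as it is for $\A=\mathbb{N}^d$. Then for every sample size $n_0$,
\[
\inf_{\hat\zeta}\ \sup\ \E\big|\hat\zeta-\zeta_1(C)\big|=\frac12 .
\]
Here the infimum is over all estimators based on $n_0$ independent observations, and the supremum is over all distributions with continuous marginals and copula $C\in\CA$.
\end{Cor}

\begin{proof}
The constant estimator $1/2$ gives the upper bound. For the lower bound we may assume $\hat\zeta\in\I$. Take $\bal_n$ and the random law $\gamma$ with $k_n\to\infty$ atoms from the proof of Theorem~\ref{th:random}, and sample from $-\bX$, which has copula $C$. By \eqref{eq:avg} with $c=1$ and by \eqref{eq:zeta}, the random number $\zeta_1(C)$ tends to $1$ in probability.

With probability at least $1-n_0^2/k_n$ the observations use distinct atoms. Conditionally on this event, and after averaging over the atoms, they form a sample from the model with radial law $\Gamma_{a_n+b_n}$, whose copula is $\Pi$. Let $t_n$ be the mean of $\hat\zeta$ in the latter model. Its risk there is $t_n$, while its risk averaged over $\gamma$ is at least $1-t_n-o(1)$. The larger of the two is at least $1/2-o(1)$.
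\end{proof}

\appendix

\section{A criterion for convergence of kernels in distribution}

\begin{Lemma}\label{lem:crit}
Suppose that copulas $C_n$ converge uniformly to $C$, and that measurable maps $h_n:(0,1)^\ell\to\R^k$ converge locally uniformly to a continuous map $h_\infty$. Assume that $K_n(\bU_n,\cdot)$ is a function of $H_n=h_n(\bU_n)$. Assume further that, for every monomial $\phi$ including $\phi=1$, the measures $\E[\phi(\bV_n);H_n\in\cdot\,]$ have densities $N_n^\phi$ forming a relatively compact subset of $L^1(\R^k)$. Then the $\ell$-kernels converge in distribution.
\end{Lemma}

\begin{proof}
It suffices to argue along a subsequence with $N_n^\phi\to N^\phi$ in $L^1$ for all $\phi$. With $H=h_\infty(\bU)$ we have $(\bU_n,H_n)\to(\bU,H)$ in distribution, so $N^1$ is the density of $H$. Put $G^\phi=N^\phi/N^1\in\I$, with $0/0=0$. For continuous $G:\R^k\to\I$,
\[
\E|K_n(\bU_n,\phi)-G(H_n)|=\|N_n^\phi-GN_n^1\|_1\longrightarrow\|N^\phi-GN^1\|_1=\E|G^\phi(H)-G(H)| .
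\]
The right-hand side can be made arbitrarily small by the choice of $G$. Hence $(\bU_n,(K_n(\bU_n,\phi))_\phi)$ converges in distribution to $(\bU,(G^\phi(H))_\phi)$ in the product topology. For continuous $\chi$ on $\I^\ell$ it follows that
\[
\E[\chi(\bU)G^\phi(H)]=\lim_n\E[\chi(\bU_n)\phi(\bV_n)]=\E[\chi(\bU)\phi(\bV)],
\]
so $G^\phi(H)=K_C(\bU,\phi)$ almost surely. The map sending a probability measure on $\I^m$ to its moments is a homeomorphism onto a compact set, which completes the proof.
\end{proof}

\section{Auxiliary results for beta distributions}

For $B\sim\mathrm{Beta}(a,b)$ and $\kappa=\kappa(a)$, the variable $L=\kappa\log((a+b)B/a)$ has the density
\begin{equation}\label{eq:p}
p(y)=p(0)\,q(y),\qquad q(y)=e^{ay/\kappa}\Big(1-\frac ab\big(e^{y/\kappa}-1\big)\Big)^{b-1},
\end{equation}
where $q(y)=0$ if the expression in the large parentheses is not positive.

\begin{Lemma}\label{lem:beta}
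We have $\E L^2\leq12$ for all $a,b>0$. For an admissible sequence $(a_n,b_n)$ the following hold:
\begin{enumerate}
\item There are $\tau\in[0,\infty]$ and a density $p_\infty$, positive and continuous on $(-\infty,\tau)$ and zero on $[\tau,\infty)$, such that $p_n\to p_\infty$ in $L^1$ and locally uniformly on $\R\setminus\{\tau\}$.
\item If $a_\infty=0$, then $\tau=0$ and $p_\infty(y)=e^y$ for $y<0$. If $a_\infty,b_\infty\in(0,\infty)$, then $\tau=\kappa(a_\infty)\log(1+b_\infty/a_\infty)$.
\item If $a_\infty>0$ and $b_\infty>1$, then $p_\infty$ is continuous and the convergence is locally uniform on $\R$.
\item If all $b_n\geq1$, then the $p_n$ are uniformly bounded.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $G_c\sim\Gamma_c$ the standard bounds for the digamma and trigamma functions give $|\E\log(G_c/c)|\leq1/c$ and $\operatorname{Var}\log G_c\leq1/c+1/c^2$. So $\kappa(c)\log(G_c/c)$ has second moment at most $3$. Writing $B=G_a/(G_a+G_b)$ and using $\kappa(a)\leq\kappa(a+b)$ yields $\E L^2\leq12$.

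By Scheff\'e's lemma, $L^1$-convergence follows from the other claims in (1). We distinguish three cases, which cover all admissible sequences.

(i) $a_\infty,b_\infty\in(0,\infty)$. Here (1)--(3) can be read off from \eqref{eq:p}.

(ii) $a_\infty>0$ and $b_\infty=\infty$. If $a_\infty<\infty$ then, with $\kappa=\kappa(a_\infty)$,
\[
\log q_n(y)\to a_\infty y/\kappa-a_\infty(e^{y/\kappa}-1).
\]
If $a_\infty=\infty$ and $\rho=\lim_na_n/b_n$, a second order expansion gives $\log q_n(y)\to-(1+\rho)y^2/2$. Both limits are locally uniform on $\R$. As $(L_n)$ is tight, $p_n(0)$ converges to the normalizing constant of the limit, and $\tau=\infty$.

(iii) $a_\infty=0$. Then $a_n/b_n\to0$, and $\kappa(a_n)=a_n$ for large $n$. For $y<0$,
\[
|\log q_n(y)-y|\leq|b_n-1|\,a_n/b_n\leq a_n+a_n/b_n\to0 .
\]
For $y>0$ the numbers $t_n=a_n(e^{y/a_n}-1)$ tend to $\infty$ locally uniformly. For large $n$, either $q_n(y)=0$, or $b_n>t_n\geq2$ and $q_n(y)\leq e^{y-t_n/2}$. It remains to check that
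\[
p_n(0)=\frac{a_n^{a_n}}{\Gamma(1+a_n)}\Big(1+\frac{a_n}{b_n}\Big)^{1-a_n-b_n}\,\frac{\Gamma(a_n+b_n)}{b_n^{a_n}\Gamma(b_n)}\longrightarrow1 .
\]
The first two factors tend to $1$. So does the third, by Wendel's inequality \cite{Wendel}, which says that $(b/(a+b))^{1-a}\leq\Gamma(a+b)/(b^a\Gamma(b))\leq1$ for $0<a<1$ and $b>0$.

Finally, for $b_n\geq1$ the density $p_n$ is log-concave, and hence bounded by the reciprocal of its standard deviation. By (1) the standard deviations are bounded away from $0$, which proves (4).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} J.~Ansari and S.~Fuchs. On continuity of Chatterjee's rank correlation and related dependence measures. arXiv:2503.11390.
\bibitem{AW} J.~Ansari and J.~Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.
\bibitem{AC} M.~Azadkia and S.~Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.} 49, 2021.
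\bibitem{BBBE} J.~Backhoff-Veraguas, D.~Bartl, M.~Beiglb\"ock and M.~Eder. All adapted topologies are equal. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{BN} L.~R. Belzile and J.~G. Ne\v{s}lehov\'a. Extremal attractors of Liouville copulas. \emph{J. Multivariate Anal.} 160, 2017.
\bibitem{BD} A.~B\"ucher and H.~Dette. On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.
\bibitem{FKN} K.-T. Fang, S.~Kotz and K.~W. Ng. \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall, 1990.
\bibitem{GJT} F.~Griessenberger, R.~R. Junker and W.~Trutschnig. On a multivariate copula-based dependence measure and its estimation. \emph{Electron. J. Stat.} 16, 2022.
\bibitem{Kasper} T.~M. Kasper. On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence. arXiv:2211.02503.
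\bibitem{KDT} T.~M. Kasper, N.~Dietrich and W.~Trutschnig. On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. arXiv:2210.11868.
\bibitem{KFT} T.~M. Kasper, S.~Fuchs and W.~Trutschnig. On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation. \emph{Bernoulli} 27, 2021.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{MN09} A.~J. McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 2009.
\bibitem{MN10} A.~J. McNeil and J.~Ne\v{s}lehov\'a. From Archimedean to Liouville copulas. \emph{J. Multivariate Anal.} 101, 2010.
\bibitem{SS} K.~F. Siburg and C.~Strothmann. Stochastic monotonicity and the Markov product for copulas. \emph{J. Math. Anal. Appl.} 503, 2021.
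\bibitem{Sweeting} T.~J. Sweeting. On conditional weak convergence. \emph{J. Theoret. Probab.} 2, 1989.
\bibitem{Wendel} J.~G. Wendel. Note on the gamma function. \emph{Amer. Math. Monthly} 55, 1948.
\end{thebibliography}

\end{document}
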